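\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,pifont,tcolorbox}

\def\cH{{\mathcal H}}
\def\N{{\mathcal N}}
\def\sX{{\mathsf X}}
\def\sA{{\mathsf A}}
\def\sY{{\mathsf Y}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Id{{\mathrm{Id}}}
\def\sdp{{\mathrm{sdp}}}
\def\bgamma{{\boldsymbol\gamma}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\pr}[1]{|{#1}\rangle\langle{#1}|}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Quantum Markov Decision Processes with Nonnegative Rewards:\\ The Exact Gap of the Closed-Loop Semi-Definite Program\\ and the Limits of Quantum Advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
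\maketitle

\begin{abstract}
In this paper, we study the semi-definite program that Saldi, Sanjari, and Y\"uksel associate with classical-state-preserving closed-loop policies of a finite-dimensional discounted quantum Markov decision process, without the assumption under which they prove it exact. Every feasible point can be disintegrated into a stationary policy that measures the state at each step, and we ask how much this loses. First, for state dimension $n\geq2$ and discount factor $\beta\in(0,1)$, we prove that the feasible point is at most $(2/(1-\sqrt\beta))^{n-1}$ times the occupation operator of this policy in the L\"owner order. Then we show that, for positive semi-definite rewards, this constant is exactly the supremum of the ratio of the value of the program to the optimal reward. If the program is compared instead with classical policies on $|\sA|$ actions, the supremum is $|\sA|\big((|\sA|+1-2\sqrt\beta)/(1-\sqrt\beta)^2\big)^{n-1}$. Within a factor $2\sqrt{n-1}$, these two constants are also the largest advantages of closed-loop quantum policies over measuring policies and over classical policies. Finally, suppose that one basis state is absorbing and that closed-loop quantum policies reach it in expected time at most $T$ from each of the other $k$ basis states. Then a measuring policy reaches it in expected time at most $(4T)^k$, and a classical policy in expected time at most $(4|\sA|)^kT^{2k-1}$. Both exponents of $T$ are optimal, the second when $|\sA|\geq2$.
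\end{abstract}

\section{Introduction}

Quantum Markov decision processes (q-MDPs) were formulated by Saldi, Sanjari, and Y\"uksel in \cite{SSY1}, and semi-definite programs for them were developed in \cite{SSY2}. This paper concerns the program (\textbf{SDP-w}) of \cite{SSY2}, which relaxes optimization over classical-state-preserving closed-loop policies. For nonnegative rewards, we determine the worst-case gap of this relaxation. The same analysis bounds what such policies can gain over classical ones.

For a classical MDP, the linear program over occupation measures is exact because every feasible measure $\nu$ can be written as $\nu(x,a)=\mu(x)\pi(a|x)$, and the stationary policy $\pi$ then has occupation measure $\nu$ \cite[Chapter 6]{HL}. As \cite{SSY2} explains, this argument does not carry over to q-MDPs. Exactness of (\textbf{SDP-w}) is obtained there from an assumption on the dual program, and without it only a one-sided bound is given. Nevertheless, a feasible operator can still be disintegrated. Its diagonal blocks, once normalized, prescribe an action state for every classical state. Our question is the following: \emph{how much of a feasible point is recovered by the stationary policy that its diagonal blocks define?}

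The policy in question measures the state at every step, and so it destroys all interference. The standard way to compare a state with its measured version is the pinching inequality \cite{Hay}, which costs a factor $n$ for a measurement with $n$ outcomes. Along a trajectory this gives a loss $n^{t+1}$ at time $t$, which is unbounded over an infinite horizon. We show that one pays once per \emph{state}, rather than once per time step, and that the exact price of each state after the first is $2/(1-\sqrt\beta)$.

Other quantum versions of MDPs appear in \cite{BBA,YY}. There the controller chooses among finitely many quantum operations, and the main questions concern decidability and complexity. Closer to (\textbf{SDP-w}) is the adversary bound in the form given by Belovs and Yolcu \cite{BY,Yol}, which is also a semi-definite program for a sum of reduced states over time. They turn its feasible points into algorithms for a controller with quantum memory, in a model driven by one unitary or subunitary operator. Here the dynamics is an arbitrary channel, and the policy that we extract uses neither memory nor coherence of the state.

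A second motivation is the question, raised in \cite[Section 5.1]{SSY2}, of what quantum policies can gain in a quantum version of a classical MDP. A classical transition kernel is induced by many quantum channels. Korzekwa, Czach\'orski, Pucha{\l}a, and \.Zyczkowski \cite{KCPZ} call them coherifications of the kernel, and study their entropy and purity. Our results bound the reward that can be gained from any coherification, and the bound is attained in the worst case up to a factor $2\sqrt{n-1}$.

There is also a large literature on hitting times of quantum walks. It contains general quadratic speed-ups for reversible chains \cite{MNRS} and exponential speed-ups on particular families of growing graphs \cite{CCD,Kem}. Frequent measurement can remove a speed-up; see \cite{LTT} for Grover's algorithm, and \cite{MS} for the underlying Zeno effect, on which our examples also rest. We fix the number of states and compare arbitrary controlled dynamics with its own measured version. We are not aware of an earlier sharp comparison in this setting, or of an earlier bound on the gap of (\textbf{SDP-w}) that holds without the assumption of \cite{SSY2}.

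Our main tool is an inequality that compares the resolvent of a contraction with the resolvent of its entrywise square. Davies and Simon \cite{DS} and Szehr \cite{Sze} obtained sharp resolvent bounds for contractions in terms of the spectrum. Our inequality is of a different kind, and its proof does not use theirs.

\subsection{Contributions}

\begin{itemize}
\item[\ding{43}] In Section~\ref{sec:dom}, we prove the matrix inequality (see Proposition~\ref{prop:matrix}). We deduce that every feasible point of (\textbf{SDP-w}) is dominated by an explicit multiple of the occupation operator of its disintegration (see Theorem~\ref{thm:dom}). Nothing is assumed about the channel or the initial state.
\item[\ding{43}] In Section~\ref{sec:gap}, we find the exact worst-case gap of (\textbf{SDP-w}), both for positive semi-definite rewards and for nonnegative diagonal rewards. We do so for every discount factor, every state dimension $n\geq2$, and every action dimension. For the same rewards, we determine the largest advantage of closed-loop policies over measured and classical policies within a factor $2\sqrt{n-1}$ (see Theorem~\ref{thm:gap}).
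\item[\ding{43}] In Section~\ref{sec:hit}, we consider the undiscounted time needed to reach an absorbing basis state from the worst initial basis state. For a fixed number of states and actions, the quantum speed-up is at most polynomial, and we find the optimal exponents (see Theorem~\ref{thm:hit}).
\end{itemize}

\section{Quantum Markov Decision Processes}

In this section, we recall the parts of \cite{SSY1,SSY2} that we need, and we define the disintegration of a feasible point.

\subsection{The Model and the Classes of Policies}

Let $\cH_\sX$ and $\cH_\sA$ be complex Hilbert spaces with orthonormal bases indexed by finite sets $\sX$ and $\sA$, and put $n=|\sX|$. For Hermitian operators we write $\langle X,Y\rangle=\tr(XY)$, and $\preccurlyeq$ denotes the L\"owner order. A q-MDP consists of a quantum channel $\N$ from $\cH_\sX\otimes\cH_\sA$ to $\cH_\sX$, an initial density operator $\rho_0$, a discount factor $\beta\in(0,1)$, and a reward operator $r\succcurlyeq0$ on $\cH_\sX\otimes\cH_\sA$. A Hermitian cost $c$ can be converted to this form by taking $r=\lambda_{\max}(c)\Id-c$. All ratios of discounted values below refer to rewards.

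A policy $\bgamma=\{\gamma_t\}$ is a sequence of channels from $\cH_\sX$ to $\cH_\sX\otimes\cH_\sA$. It generates a trajectory and an occupation operator by
\[
\sigma_t=\gamma_t(\rho_t),\qquad \rho_{t+1}=\N(\sigma_t),\qquad \sigma^{\bgamma}=(1-\beta)\sum_{t\geq0}\beta^t\sigma_t .
\]
Its normalized discounted reward is $\langle r,\sigma^{\bgamma}\rangle$.

\begin{definition}
A policy is \emph{classical-state-preserving closed-loop}, or \emph{closed-loop} for short, if $\tr_\sA\gamma_t(\pr x)=\pr x$ for all $t$ and $x$. It is \emph{measured} if
\[
\gamma_t(\rho)=\sum_{x\in\sX}\langle x|\rho|x\rangle\,\pr x\otimes\pi_{t,x}
\]
for density operators $\pi_{t,x}$ on $\cH_\sA$. It is \emph{classical} if, in addition, all $\pi_{t,x}$ are diagonal. We denote these classes by $\Gamma_w\supset\Gamma_m\supset\Gamma_c$, and the suprema of $\langle r,\sigma^{\bgamma}\rangle$ over them by $W_w\geq W_m\geq W_c$.
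\end{definition}

The classes $\Gamma_w$ and $\Gamma_c$ are those of \cite{SSY1}, and $\Gamma_w$ contains the open-loop policies $\gamma_t(\rho)=\rho\otimes\pi_t$. The intermediate class $\Gamma_m$ gives up superpositions of states but keeps superpositions of actions.

We will use the notation
\[
P_x=\pr x\otimes\Id,\qquad E_y=\N^\dag(\pr y),\qquad s_y=(1-\beta)\langle y|\rho_0|y\rangle,
\]
so that $E_y\succcurlyeq0$ and $\sum_yE_y=\Id$. Under measured policies, the diagonal of the state evolves as in an ordinary MDP whose actions are density operators $\pi$ and whose kernel is
\[
p(y|x,\pi)=\langle E_y,\pr x\otimes\pi\rangle .
\]
In particular, $W_c$ is the normalized value of the finite MDP with kernel $p(y|x,\pr a)$ and reward $\langle x,a|r|x,a\rangle$. A stationary measured policy $\pi=(\pi_x)_{x\in\sX}$ has occupation operator $\sigma^\pi=\sum_xm_x\pr x\otimes\pi_x$, where the probability vector $m$ is the unique solution of
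\begin{equation}\label{eq:m}
m_y=s_y+\beta\sum_{x}p(y|x,\pi_x)\,m_x,\qquad y\in\sX .
\end{equation}

\subsection{The Semi-Definite Program and Its Disintegration}

Let $\bgamma\in\Gamma_w$. The operator $\gamma_t^\dag(P_y)$ is positive semi-definite and has the same diagonal as $\pr y$, and therefore equals $\pr y$. Hence
\begin{equation}\label{eq:traj}
\langle P_y,\sigma_0\rangle=\langle y|\rho_0|y\rangle,\qquad \langle P_y,\sigma_{t+1}\rangle=\langle E_y,\sigma_t\rangle .
\end{equation}
Summing over time shows that $\sigma^{\bgamma}$ is feasible for the following program, which is that of \cite[Section 4.2]{SSY2} written for rewards.

\begin{tcolorbox}[colback=white]
\[
(\textbf{SDP-w})\qquad W_\sdp=\max_{\sigma\succcurlyeq0}\ \langle r,\sigma\rangle\quad\text{s.t.}\quad\langle P_y,\sigma\rangle=s_y+\beta\langle E_y,\sigma\rangle\quad\text{for all }y\in\sX .
\]
\end{tcolorbox}

Thus $W_w\leq W_\sdp$. Adding the constraints shows that every feasible point has trace one.

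\begin{definition}
The \emph{disintegration} of a feasible point $\sigma$ is the pair $(\mu,\pi^\sigma)$ given by
\[
\mu_x=\langle P_x,\sigma\rangle,\qquad P_x\sigma P_x=\mu_x\pr x\otimes\pi^\sigma_x ,
\]
where $\pi^\sigma_x$ is any density operator if $\mu_x=0$. We write $\bar\pi^\sigma_x$ for the diagonal part of $\pi^\sigma_x$.
\end{definition}

So $\pi^\sigma$ is a stationary measured policy and $\bar\pi^\sigma$ is a stationary classical policy. The pinching inequality \cite{Hay} gives
\begin{equation}\label{eq:pinch}
\pi^\sigma_x\preccurlyeq|\sA|\,\bar\pi^\sigma_x .
\end{equation}

\begin{remark}
Under Assumption 2 of \cite{SSY2}, measured policies are already optimal. That assumption, for $c=-r$, provides a diagonal $\xi$ with $M=c+\beta\N^\dag(\xi)-\xi\otimes\Id\succcurlyeq0$. Applied at $\rho=\pr x$, it also provides $\pi_x$ with $\langle M,\pr x\otimes\pi_x\rangle=0$. On the feasible set, $\langle c,\sigma\rangle=\langle M,\sigma\rangle+(1-\beta)\langle\xi,\rho_0\rangle$, so $\sigma^\pi$ is optimal and $W_m=W_\sdp$. Any benefit from coherence of the state must therefore be sought outside that assumption.
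\end{remark}

\begin{remark}
Our upper bounds on the performance of closed-loop policies use only \eqref{eq:traj}. They therefore also apply to controllers with quantum memory of any size, provided that each control step leaves the diagonal of the state unchanged.
\end{remark}

\section{Domination of Feasible Points by Stationary Policies}\label{sec:dom}

Throughout the paper, we put $b=\sqrt\beta$ and $\delta=1-b$. For real $d\geq1$, define
\begin{equation}\label{eq:B}
B_d=\frac{d+1-2\sqrt\beta}{(1-\sqrt\beta)^2}=\frac{d-1}{\delta^2}+\frac2\delta .
\end{equation}
Note that $B_d\geq B_1=2/(1-\sqrt\beta)\geq2$. The value $d=1$ will serve for measured policies and $d=|\sA|$ for classical policies. We first prove an inequality for real matrices, and then reduce the problem about channels to it.

\subsection{An Inequality for a Matrix and Its Entrywise Square}

In the next result, $\psi$ plays the role of a vector of amplitudes propagated by $K$, and $m$ that of a vector of probabilities propagated by the squared entries of $K$.

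\begin{proposition}\label{prop:matrix}
Let $I$ be a finite set, let $d\geq1$, and write $B=B_d$. Let $K\in\R^{I\times I}$ satisfy $\langle u,Ku\rangle\leq b\|u\|^2$ for all $u\in\R^I$. Suppose that $R>0$, $\psi,m\in(0,\infty)^I$, and $e\in[0,\infty)^I$ satisfy
\begin{equation}\label{eq:hyp}
\psi_y\leq(K\psi)_y+\sqrt R\,e_y,\qquad e_y^2+\sum_{x\in I}K_{yx}^2m_x\leq d\,m_y\qquad(y\in I).
\end{equation}
Then the ratios $h_y=\psi_y^2/m_y$ satisfy
\begin{equation}\label{eq:weak}
R+\sum_{y\in I}h_y\leq B^{|I|}R .
\end{equation}
Moreover, $h_y\leq(B-1)B^{|I|-1}R$ for every $y\in I$.
\end{proposition}

If $K$ is triangular, the indices can be removed one at a time, at a cost of a factor $B$ each. This fails in general. For example, if $d=1$ and $K$ is the $2\times2$ matrix with all entries $b/2$, then both ratios $h_y/R$ can be of order $\delta^{-2}$, whereas $B=2/\delta$. The proof therefore strengthens \eqref{eq:weak} by a Rayleigh quotient, and shows that one can always remove either one index or two at the right cost.

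\begin{proof}
For $u\neq0$, let $q(u)=\langle u,u-Ku\rangle/\|u\|^2$, so that $q(u)\geq\delta$. Inequality \eqref{eq:weak} is trivial if $I$ is empty. For nonempty $I$, we prove by induction on $|I|$ that
\begin{equation}\label{eq:strong}
R+\sum_{y\in I}h_y\leq\frac{\delta}{\ell}\,B^{|I|}R,\qquad\text{where }\ell=\min\{1,q(\psi)\} .
\end{equation}
This implies \eqref{eq:weak}, since $\ell\geq\delta$.

\smallskip\noindent\emph{Step 1: Deleting an index.} For $j\in I$, the Cauchy--Schwarz inequality gives
\[
K_{yj}\psi_j+\sqrt R\,e_y\leq\sqrt{R+h_j}\,\sqrt{e_y^2+K_{yj}^2m_j}.
\]
Hence the restrictions of $K,\psi,m$ to $I\setminus\{j\}$ satisfy the hypotheses, with $R+h_j$ in place of $R$ and $(e_y^2+K_{yj}^2m_j)^{1/2}$ in place of $e_y$. This operation does not change the left side of \eqref{eq:strong}.

\smallskip\noindent\emph{Step 2: A basic estimate and the case $|I|=1$.} By rescaling $\psi$, assume that $R=1$. From \eqref{eq:hyp},
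\[
\psi_y-(K\psi)_y\leq e_y\leq\psi_y\sqrt{(d-K_{yy}^2)/h_y}.
\]
With the probability weights $\theta_y=\psi_y^2/\|\psi\|^2$, it follows that
\begin{equation}\label{eq:basic}
q(\psi)\leq\sum_{y\in I}\theta_y\sqrt{\frac{d-K_{yy}^2}{h_y}} .
\end{equation}
If $I=\{1\}$, then $q=q(\psi)=1-K_{11}$, and \eqref{eq:basic} gives
\[
1+h_1\leq1+\frac{d-(1-q)^2}{q^2}=\frac1q\Big(\frac{d-1}q+2\Big)\leq\frac{B\delta}{\ell}.
\]
This is \eqref{eq:strong}.

\smallskip\noindent\emph{Step 3: Two ways to complete the induction.} Let $|I|\geq2$, and label the indices so that $h_1\leq h_2\leq\cdots$. Let $\psi'$ be $\psi$ with its first coordinate replaced by zero, and put $\ell'=\min\{1,q(\psi')\}$. Consider the inequalities
\[
\text{(a)}\quad 1+h_1\leq B\ell'/\ell,\qquad\qquad\text{(b)}\quad1+h_1+h_2\leq B^2\delta/\ell .
\]
If (a) holds, delete index $1$ and apply \eqref{eq:strong} to the remaining system. If (b) holds, delete indices $1$ and $2$ and apply \eqref{eq:weak} to the remaining system. In both cases we obtain \eqref{eq:strong}. So we suppose that both fail, and derive a contradiction.

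By \eqref{eq:basic}, $\ell^2h_1\leq d$. Therefore
\begin{equation}\label{eq:crude}
\ell^2(1+h_1)\leq d+1\leq B\delta .
\end{equation}
If $\ell=1$ or $\ell'=1$, then $\delta\leq\ell\ell'$, and \eqref{eq:crude} implies (a). Hence $\ell=q(\psi)<1$ and $\ell'=q(\psi')<1$. Put
\[
\theta=\theta_1,\qquad\lambda=1-K_{11},\qquad\alpha=\frac\delta\ell,\qquad\omega=\frac{\ell'}\delta,\qquad M=\max\Big\{1,\frac\lambda{\ell\omega}\Big\}.
\]
Here $0<\theta<1$, $\lambda\geq\delta$, $0<\alpha\leq1$, and $\omega\geq1$.

\smallskip\noindent\emph{Step 4: Consequences of the failure of (a) and (b).} The failure of (b), together with \eqref{eq:crude}, gives
\[
\ell^2h_2>\frac{(B\delta)^2}{\alpha}-(d+1)\geq\frac{d(d+1)}\alpha\geq\frac{2d}\alpha .
\]
So, for every $y\geq2$, the square root in \eqref{eq:basic} is strictly less than $\ell\sqrt{\alpha/2}$. The failure of (a) gives
\[
\ell^2h_1>B\delta\,\ell\omega-\ell^2\geq(d-1)+(2\ell\omega-\ell^2).
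\]
On the other hand, $d-K_{11}^2=(d-1)+(2\lambda-\lambda^2)$, and we have
\[
2\lambda-\lambda^2\leq M(2\ell\omega-\ell^2).
\]
For $\lambda\leq\ell$, this holds because $2t-t^2$ increases on $[0,1]$. For $\lambda>\ell$, it follows from $\lambda\leq M\ell\omega$ and $M\leq\lambda^2/\ell^2$. So the square root for $y=1$ in \eqref{eq:basic} is at most $\ell\sqrt M$. Dividing \eqref{eq:basic} by $\ell$, we conclude that
\begin{equation}\label{eq:contra}
1<\theta\sqrt M+(1-\theta)\kappa,\qquad\text{where }\kappa=\sqrt{\alpha/2}.
\end{equation}

\smallskip\noindent\emph{Step 5: An upper bound on $M$.} The quadratic form $b\|u\|^2-\langle u,Ku\rangle$ is nonnegative, so its square root is a seminorm. The triangle inequality for $\psi-\psi'$, divided by $\|\psi\|$, reads
\[
\sqrt{\theta(\lambda-\delta)}\leq\sqrt{\ell-\delta}+\sqrt{(1-\theta)(\ell'-\delta)} .
\]
Squaring and dividing by $\ell$, we get
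\[
\frac{\theta\lambda}\ell\leq\theta\alpha+\Big(\sqrt{1-\alpha}+\sqrt{\alpha(1-\theta)}\sqrt{\omega-1}\Big)^2=\langle w,Gw\rangle,
\]
where $w=(1,\sqrt{\omega-1})$ and
\[
G=\begin{pmatrix}\theta\alpha+1-\alpha&\sqrt{\alpha(1-\alpha)(1-\theta)}\\ \sqrt{\alpha(1-\alpha)(1-\theta)}&\alpha(1-\theta)\end{pmatrix}.
\]
The matrix $G$ has trace $1$ and determinant $\alpha^2\theta(1-\theta)>0$. Its smaller eigenvalue is therefore at least $\det G$, and its larger eigenvalue is at most $1-\det G$. Since $\|w\|^2=\omega$, we obtain $\theta\lambda/(\ell\omega)\leq1-\det G$. Also $\theta\leq1-\det G$. Hence
\[
\theta^2M\leq\theta-\alpha^2\theta^2(1-\theta).
\]
Using $\kappa^2=\alpha/2$, we find that
\begin{align*}
\big(1-(1-\theta)\kappa\big)^2-\theta^2M&\geq(1-\theta)\big[1-2\kappa+(1-\theta)\kappa^2+\alpha^2\theta^2\big]\\
&=(1-\theta)\Big[(1-\kappa)^2-\tfrac1{16}+\big(\alpha\theta-\tfrac14\big)^2\Big]\geq0,
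\end{align*}
because $\kappa\leq1/\sqrt2<3/4$. This contradicts \eqref{eq:contra}, and the induction is complete.

For the last assertion, delete every index except $y$, so that $R$ becomes $R'=R+\sum_{x\neq y}h_x$. The one-index case gives $R'+h_y\leq BR'$. Thus $h_y\leq\frac{B-1}B(R'+h_y)$, and \eqref{eq:weak} finishes the proof.
\end{proof}

\subsection{The Domination Theorem}

We now return to q-MDPs. Although $\N$ may have many Kraus operators and $\sigma$ may have any rank, the information that we need about them can be collected in one real $n\times n$ contraction.

\begin{theorem}\label{thm:dom}
Let $\sigma$ be feasible for $(\textbf{\upshape SDP-w})$, with disintegration $(\mu,\pi^\sigma)$. Let $d\geq1$, and let $\pi$ be a stationary measured policy with $\pi^\sigma_x\preccurlyeq d\,\pi_x$ for all $x$. Let $m$ solve \eqref{eq:m}. Then
\begin{equation}\label{eq:dom}
\sigma\preccurlyeq d\,B_d^{\,n-1}\sigma^\pi .
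\end{equation}
If $n\geq2$, then also
\begin{equation}\label{eq:pop}
\mu_x\leq(B_d-1)B_d^{\,n-2}\,m_x\qquad\text{for all }x\in\sX .
\end{equation}
In particular, these conclusions hold for $\pi=\pi^\sigma$ with $d=1$, and for $\pi=\bar\pi^\sigma$ with $d=|\sA|$.
\end{theorem}

\begin{proof}
Write $B=B_d$, $\psi_x=\sqrt{\mu_x}$, and $\nu_y=\langle E_y,\sigma\rangle$. Define
\[
K_{yx}=b\,\frac{\re\tr(E_yP_x\sigma)}{\sqrt{\nu_y\mu_x}},
\]
with $K_{yx}=0$ if $\nu_y\mu_x=0$. Since $P_x\sigma=0$ whenever $\mu_x=0$, feasibility gives
\begin{equation}\label{eq:Kpsi}
(K\psi)_y=b\sqrt{\nu_y}=\sqrt{\mu_y-s_y}.
\end{equation}
For $u\in\R^\sX$, let $Z=\sum_{x:\mu_x>0}u_xP_x/\sqrt{\mu_x}$. The Cauchy--Schwarz inequality for the operators $E_y^{1/2}\sigma^{1/2}$ and $E_y^{1/2}Z\sigma^{1/2}$ gives $|\tr(E_yZ\sigma)|^2\leq\nu_y\langle E_y,Z\sigma Z\rangle$. Hence
\[
(Ku)_y^2\leq\beta\langle E_y,Z\sigma Z\rangle .
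\]
Summing over $y$ yields $\|Ku\|^2\leq\beta\tr(Z^2\sigma)\leq\beta\|u\|^2$, so $\|K\|\leq b$. Taking $u$ to be a coordinate vector yields $K_{yx}^2\leq\beta p(y|x,\pi_x^\sigma)\leq d\beta p(y|x,\pi_x)$. By \eqref{eq:m}, therefore,
\begin{equation}\label{eq:Km}
\sum_xK_{yx}^2m_x\leq d(m_y-s_y).
\end{equation}

We first show that $\mu$ vanishes wherever $m$ does. Let $\psi^0$ equal $\psi$ on $\{x:m_x=0\}$ and zero elsewhere. If $m_y=0$, then $s_y=0$, and \eqref{eq:Km} shows that $K_{yx}=0$ whenever $m_x>0$. For such $y$, \eqref{eq:Kpsi} gives $\psi_y=(K\psi^0)_y$. Thus $\|\psi^0\|\leq b\|\psi^0\|$, and $\psi^0=0$.

Now split the support of $m$ into
\[
S=\{x:m_x>0,\ \mu_x\leq m_x\}\qquad\text{and}\qquad I=\{x:\mu_x>m_x\}.
\]
The set $S$ is nonempty, since $\mu$ and $m$ are probability vectors. We apply Proposition~\ref{prop:matrix} to the restrictions of $K,\psi,m$ to $I$, with
\[
R=|S|,\qquad a_y=\Big(\sum_{x\in S}K_{yx}^2m_x\Big)^{1/2},\qquad e_y=\sqrt{a_y^2+ds_y}.
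\]
The second hypothesis in \eqref{eq:hyp} is \eqref{eq:Km}. To check the first, fix $y\in I$. The function $t\mapsto\sqrt{t+s}-\sqrt t$ is nonincreasing for each $s\geq0$. Since $\mu_y>m_y$, $d\geq1$, and $a_y^2\leq d(m_y-s_y)$, we have
\[
\sqrt{\mu_y}-\sqrt{\mu_y-s_y}\leq\sqrt{m_y}-\sqrt{m_y-s_y}\leq\sqrt{dm_y}-\sqrt{d(m_y-s_y)}\leq e_y-a_y .
\]
Also $\sum_{x\in S}K_{yx}\psi_x\leq\sum_{x\in S}|K_{yx}|\sqrt{m_x}\leq\sqrt R\,a_y$. By \eqref{eq:Kpsi},
\[
\psi_y-\sum_{x\in I}K_{yx}\psi_x\leq(e_y-a_y)+\sqrt R\,a_y\leq\sqrt R\,e_y,
\]
as required. Since $|S|\leq2^{|S|-1}\leq B^{|S|-1}$, the proposition gives
\begin{equation}\label{eq:sum}
\sum_{x:m_x>0}\frac{\mu_x}{m_x}\leq|S|+\sum_{x\in I}\frac{\mu_x}{m_x}\leq|S|\,B^{|I|}\leq B^{n-1}.
\end{equation}
Its last assertion gives \eqref{eq:pop} for $x\in I$. For the other states, \eqref{eq:pop} holds because $\mu_x\leq m_x$ and $B\geq2$.

Finally, let $v\in\cH_\sX\otimes\cH_\sA$. With sums over the support of $m$,
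\[
\|\sigma^{1/2}v\|\leq\sum_x\|\sigma^{1/2}P_xv\|\leq\sum_x\sqrt{\frac{\mu_x}{m_x}}\,\sqrt{d\,m_x\big\langle v,(\pr x\otimes\pi_x)v\big\rangle}\leq\sqrt{d\,B^{n-1}\langle v,\sigma^\pi v\rangle},
\]
by the Cauchy--Schwarz inequality and \eqref{eq:sum}. This proves \eqref{eq:dom}. The statement about $\bar\pi^\sigma$ follows from \eqref{eq:pinch}.
\end{proof}

\section{The Exact Gap and the Advantage of Quantum Policies}\label{sec:gap}

In this section, we show that the constants in Theorem~\ref{thm:dom} cannot be improved for $d=1$ or $d=|\sA|$. We treat two classes of rewards: all $r\succcurlyeq0$, and those $r\succcurlyeq0$ that are diagonal in the basis $\{|x,a\rangle\}$. The second class consists of the nonnegative rewards of classical MDPs. For each class, define two constants as follows.

\begin{center}
\begin{tabular}{lcc}
\toprule
Class of rewards&$\Lambda_m$&$\Lambda_c$\\
\midrule
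all $r\succcurlyeq0$&$B_1^{\,n-1}$&$|\sA|\,B_{|\sA|}^{\,n-1}$\\[4pt]
diagonal $r\succcurlyeq0$&$(B_1-1)B_1^{\,n-2}$&$(B_{|\sA|}-1)B_{|\sA|}^{\,n-2}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{thm:gap}
Fix $n\geq2$, $|\sA|\geq1$, $\beta\in(0,1)$, and one of the two classes of rewards. Every q-MDP with these parameters satisfies
\begin{equation}\label{eq:upper}
W_\sdp\leq\Lambda_mW_m\qquad\text{and}\qquad W_\sdp\leq\Lambda_cW_c .
\end{equation}
With suprema over all such q-MDPs for which the denominator is positive,
\begin{equation}\label{eq:exact}
\sup\frac{W_\sdp}{W_w}=\sup\frac{W_\sdp}{W_m}=\Lambda_m,\qquad\sup\frac{W_\sdp}{W_c}=\Lambda_c,
\end{equation}
and
\begin{equation}\label{eq:adv}
\frac{\Lambda_\bullet}{2\sqrt{n-1}}\leq\sup\frac{W_w}{W_\bullet}\leq\Lambda_\bullet\qquad\text{for }\bullet\in\{m,c\}.
\end{equation}
The lower bounds in \eqref{eq:adv} hold even if the initial state is a basis state and the quantum policy is stationary and open-loop.
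\end{theorem}

\begin{proof}
Let $\sigma$ be optimal for (\textbf{SDP-w}), and take $\pi=\pi^\sigma$ or $\pi=\bar\pi^\sigma$. For general $r\succcurlyeq0$, pairing \eqref{eq:dom} with $r$ gives \eqref{eq:upper}. For diagonal $r$, both choices satisfy $\langle r,\sigma\rangle=\sum_x\mu_x\langle r,\pr x\otimes\pi_x\rangle$, and \eqref{eq:pop} gives \eqref{eq:upper}. Since $W_m\leq W_w\leq W_\sdp$, all the upper bounds in the theorem follow.

We construct the examples for both values of $\bullet$ at once. Let $|+\rangle=|\sA|^{-1/2}\sum_a|a\rangle$, and put
\begin{equation}\label{eq:F}
(d,F)=(1,\Id)\ \text{ if }\bullet=m,\qquad(d,F)=(|\sA|,\pr+)\ \text{ if }\bullet=c .
\end{equation}
In both cases $F|+\rangle=|+\rangle$, while every action state $\pi$ allowed in $\Gamma_\bullet$ has $\langle F,\pi\rangle=1/d$. Write $B=B_d$, $k=n-1$, and $\sX=\{0,\dots,k\}$.

\smallskip\noindent\emph{Step 1: The model.} Let $\phi_0=1$ and $\phi_y=\sqrt{(B-1)B^{y-1}}$ for $1\leq y\leq k$. Then
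\[
u_y=B^{-y/2}(\phi_0,\dots,\phi_y,0,\dots,0)
\]
is a unit vector for each $y$. Define a lower triangular matrix $L$ by
\[
L_{yy}=b,\qquad L_{yx}=\delta\sqrt{B-1}\;u_{y-1}(x)\quad(x<y).
\]
Since $\delta^2(B-1)=d-\beta$ and $\sqrt{B-1}\,\langle u_{y-1},\phi\rangle=\phi_y$, we have
\begin{equation}\label{eq:L}
\sum_xL_{yx}^2=d\quad(y\geq1),\qquad(\Id-L)\phi=\delta|0\rangle .
\end{equation}
Let $D=\diag(1,\varepsilon,\dots,\varepsilon^k)$. All limits below are as $\varepsilon\downarrow0$. The matrix $b^{-1}DLD^{-1}$ tends to $\Id$. Write its QR factorization as $UV$, with $U$ real orthogonal and $V$ upper triangular with positive diagonal. Then $V\to\Id$. As $V^{-1}$ is upper triangular, also $D^{-1}V^{-1}D\to\Id$. Therefore
\[
L_\varepsilon\coloneqq bD^{-1}UD=L\,D^{-1}V^{-1}D\longrightarrow L .
\]
Take $\rho_0=\pr0$ and the channel
\[
\N(\sigma)=U\tr_\sA\big[(\Id\otimes F)\sigma\big]U^*+\big\langle\Id\otimes(\Id-F),\sigma\big\rangle\pr0 .
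\]
For the two classes of rewards we use, respectively,
\[
r_1=D^{-1}\pr{u_k}D^{-1}\otimes F\qquad\text{and}\qquad r_2=\varepsilon^{-2k}\pr k\otimes\Id .
\]

\smallskip\noindent\emph{Step 2: The value $W_\bullet$.} Under every policy in $\Gamma_\bullet$, the probability of a transition from $x$ to $y\geq1$ is $U_{yx}^2/d$. So all these policies have the same discounted state distribution $m$, and $m_0\geq1-\beta$. The vector $\tilde m=D^{-2}m/m_0$ satisfies
\[
\tilde m_0=1,\qquad\tilde m_y=\frac1d\sum_x(L_\varepsilon)_{yx}^2\tilde m_x\quad(y\geq1).
\]
The limiting system is triangular and nonsingular, and by \eqref{eq:L} its solution is the all-ones vector. Hence $\tilde m_y\to1$ for all $y$, which also implies $m_0\to1$. Thus $W_\bullet\to1/d$ for $r_1$, and $W_\bullet\to1$ for $r_2$.

\smallskip\noindent\emph{Step 3: The value $W_\sdp$.} Let $\psi$ be the unit vector that is a positive multiple of $D(\Id-L_\varepsilon)^{-1}|0\rangle$. By \eqref{eq:L}, $D^{-1}\psi\to\phi$. Since $(\Id-bU)\psi$ is a multiple of $|0\rangle$, we have $\psi_y^2=\beta(U\psi)_y^2$ for $y\geq1$. Thus $\sigma=\pr\psi\otimes\pr+$ satisfies the constraints of (\textbf{SDP-w}) for $y\geq1$. The constraint for $y=0$ then follows from $\tr\sigma=1$. Moreover,
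\[
\langle r_1,\sigma\rangle\to\langle u_k,\phi\rangle^2=B^k,\qquad\langle r_2,\sigma\rangle\to\phi_k^2=(B-1)B^{k-1}.
\]
Together with Step 2, this proves that $\sup W_\sdp/W_\bullet=\Lambda_\bullet$.

For the ratio $W_\sdp/W_w$, take $\bullet=m$ and follow $\N$ by complete dephasing in the basis $\{|x\rangle\}$. The operators $E_y$ do not change, so neither do $W_\sdp$ and $W_m$. All states $\rho_t$ are now diagonal. A channel of a closed-loop policy maps $\pr x$ to a state with a pure marginal, which must have the form $\pr x\otimes\pi_x$. On diagonal states it therefore acts as a channel of a measured policy. So $W_w=W_m$, and \eqref{eq:exact} is proved.

\smallskip\noindent\emph{Step 4: The value $W_w$.} Return to the channel of Step 1, and use the open-loop policy $\rho\mapsto\rho\otimes\pr+$. Put $w=u_k$ for $r_1$, and $w=|k\rangle$ for $r_2$. By Parseval's identity, the reward of this policy is
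\[
(1-\beta)\sum_{t\geq0}\langle w|L_\varepsilon^t|0\rangle^2=(1-\beta)\int_{|z|=1}\big|\langle w|(\Id-zL_\varepsilon)^{-1}|0\rangle\big|^2\frac{|dz|}{2\pi}.
\]
The only eigenvalue of $L$ is $b<1$. So the resolvents converge uniformly on the circle, and in the limit we may replace $L_\varepsilon$ by $L$. Let
\[
f=(\Id-zL)^{-1}|0\rangle,\qquad g_y=\langle u_y,f\rangle,\qquad\zeta=\frac{z-b}{1-bz},\qquad\chi=\frac{\delta z}{1-bz}=\frac{b+\zeta}{1+b}.
\]
Forward substitution gives $g_0=(1-bz)^{-1}$ and, for $y\geq1$,
\[
f_y=\sqrt{B-1}\,\chi\,g_{y-1},\qquad g_y=\frac{g_{y-1}+\sqrt{B-1}\,f_y}{\sqrt B}=\sqrt B\;\frac{1+(B-1)\chi}B\;g_{y-1}.
\]
On the circle, $|\zeta|=1$. Both $\chi$ and $(1+(B-1)\chi)/B$ lie on the chord joining $1$ and $\zeta$, so their moduli are at least $|1+\zeta|/2$. Furthermore, $\zeta$ is uniformly distributed on the circle under the Poisson measure $(1-\beta)|1-bz|^{-2}|dz|/2\pi$. The limiting reward is therefore at least $B^k$ (for $r_1$) or $(B-1)B^{k-1}$ (for $r_2$), multiplied by
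\[
\int_{|\zeta|=1}\Big|\frac{1+\zeta}2\Big|^{2k}\frac{|d\zeta|}{2\pi}=4^{-k}\binom{2k}k\geq\frac1{2\sqrt k}.
\]
Together with Step 2, this proves \eqref{eq:adv}.
\end{proof}

Let $n$ and $|\sA|$ be fixed, and let $\beta\to1$. By Theorem~\ref{thm:gap}, the largest advantage over measured policies is of order $(1-\beta)^{-(n-1)}$. For $|\sA|\geq2$, the largest advantage over classical policies is of order $(1-\beta)^{-2(n-1)}$. Forbidding superpositions of actions thus doubles the exponent.

\begin{remark}
Consider a classical MDP with nonnegative rewards. In its embedding from \cite{SSY1}, the operators $E_y$ and $r$ are diagonal. The diagonal of a feasible $\sigma$ is then feasible for the classical linear program, and so $W_\sdp=W_c$. If one allows any channel with the same transition probabilities, then $W_c$ stays the same while $W_w$ may increase. The diagonal case of \eqref{eq:adv} determines the largest factor by which it can increase, over all classical MDPs of the given size, up to $2\sqrt{n-1}$.
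\end{remark}

\section{Hitting Times of an Absorbing State}\label{sec:hit}

The examples above concern rare events, since their values are small compared with $\|r\|$. We now turn to a criterion under which the controller must actually complete its task.

Let $\sX=\sY\cup\{k\}$ with $\sY=\{0,\dots,k-1\}$ and $k\geq1$. Suppose that the target $k$ is \emph{absorbing}; that is, $\N(\pr k\otimes\pi)=\pr k$ for every density operator $\pi$. Put $P=\Id-P_k$. The expected time needed to reach the target from $\rho_0=\pr x$ is the undiscounted cost $T(\bgamma,x)=\sum_{t\geq0}\langle P,\sigma_t\rangle$. Define
\[
T_\bullet=\max_{x\in\sY}\ \inf_{\bgamma\in\Gamma_\bullet}T(\bgamma,x)\in[1,\infty],\qquad\bullet\in\{w,m,c\}.
\]

\begin{theorem}\label{thm:hit}
For every channel with an absorbing target and $k$ other basis states,
\[
T_m\leq(4T_w)^k\qquad\text{and}\qquad T_c\leq(4|\sA|)^k\,T_w^{2k-1}.
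\]
For every $k$ and $|\sA|$, the exponent $k$ cannot be lowered, even if the multiplicative constant may depend arbitrarily on $k$ and $|\sA|$. The same holds for the exponent $2k-1$ when $|\sA|\geq2$.
\end{theorem}

\begin{proof}
We prove the upper bounds here, and give the examples in the appendix. We may assume that $T_w<\infty$. Fix $T>T_w$, and choose $\beta$ with $\delta=1/(2T)$. Then $\beta^T=(1-\frac1{2T})^{2T}\geq\frac14$. Let $d=1$ if $\bullet=m$, and $d=|\sA|$ if $\bullet=c$.

For $y\in\sY$, absorption gives $\langle E_y,P_k\rangle=0$, and hence $E_y=PE_yP$. It follows that
\[
r\coloneqq P-\sum_{y\in\sY}E_y\succcurlyeq0 .
\]
Fix $x\in\sY$. We define a \emph{restarted} q-MDP on the $k$ states of $\sY$, in which absorption earns a unit reward and is replaced by a return to $x$. Its initial state is $\pr x$, its reward is $r$, and its channel is
\[
\sigma\longmapsto\sum_{y\in\sY}\langle E_y,\sigma\rangle\pr y+\langle r,\sigma\rangle\pr x .
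\]

Given $\bgamma\in\Gamma_w$ for the original model started at $x$, put
\[
\Theta(\bgamma)=\sum_{t\geq0}\beta^t\langle P,\sigma_t\rangle,\qquad\sigma(\bgamma)=\frac1{\Theta(\bgamma)}\sum_{t\geq0}\beta^tP\sigma_tP .
\]
By \eqref{eq:traj}, $\langle P_y,\sigma(\bgamma)\rangle=1_{\{y=x\}}/\Theta(\bgamma)+\beta\langle E_y,\sigma(\bgamma)\rangle$ for $y\in\sY$. Summing over $y$ gives
\begin{equation}\label{eq:renew}
\frac1{\Theta(\bgamma)}=1-\beta+\beta\langle r,\sigma(\bgamma)\rangle .
\end{equation}
These two identities say that $\sigma(\bgamma)$ is feasible for the program of the restarted model. If $\bgamma$ is a stationary measured policy $\pi$, then $\sigma(\pi)$ is a mixture of the states $\pr y\otimes\pi_y$. By uniqueness in \eqref{eq:m}, it is then the occupation operator of $\pi$ in the restarted model.

Now choose $\bgamma\in\Gamma_w$ with $T(\bgamma,x)\leq T$. The sequence $\langle P,\sigma_t\rangle$ starts at $1$, is nonincreasing, and has sum at most $T$. It thus equals $\Pr(\tau>t)$ for a positive integer-valued $\tau$ with $\E\tau\leq T$. By Jensen's inequality,
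\[
\Theta(\bgamma)=\frac{1-\E\beta^\tau}{1-\beta}\leq\frac{1-\beta^T}{1-\beta}.
\]
Since $1-\beta^T\leq T(1-\beta)$, identity \eqref{eq:renew} gives $\beta\langle r,\sigma(\bgamma)\rangle\geq\beta^T/T\geq1/(4T)$. Apply Theorem~\ref{thm:dom} to $\sigma(\bgamma)$ in the restarted model, and use \eqref{eq:renew} again. We obtain a stationary $\pi\in\Gamma_\bullet$ with
\[
\Theta(\pi)\leq\frac1{1-\beta+\eta},\qquad\text{where }\eta=\frac1{4Td\,B_d^{\,k-1}} .
\]

This policy may depend on $x$. However, a discounted MDP with finitely many states, a compact action set, and continuous costs and transitions has a stationary policy that is optimal from all states \cite[Chapter 4]{HL}. Take such a policy in $\Gamma_\bullet$ for the cost $\Theta$. Let $Q$ be its substochastic transition matrix on $\sY$, acting on functions, and let $\Theta^*\in\R^\sY$ be its cost. Then $\Theta^*=\mathbf1+\beta Q\Theta^*$ and $0\leq\Theta^*\leq(1-\beta+\eta)^{-1}\mathbf 1$, so
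\[
\Theta^*-Q\Theta^*=\mathbf1-(1-\beta)Q\Theta^*\geq\frac\eta{1-\beta+\eta}\,\mathbf1 .
\]
Applying $Q^t$ and summing over $t$ gives $\sum_{t\geq0}Q^t\mathbf1\leq\eta^{-1}\mathbf1$. Hence $T_\bullet\leq4Td\,B_d^{\,k-1}$. By \eqref{eq:B}, $B_1=4T$ and $B_d=4(d-1)T^2+4T\leq4dT^2$. Letting $T\downarrow T_w$ proves both bounds.
\end{proof}

\section{Conclusion}

We have shown that the disintegration argument for classical MDPs has an analogue for (\textbf{SDP-w}) that needs no assumption on the dynamics. Equality of occupation measures is replaced by domination of occupation operators, with the sharp constant $(2/(1-\sqrt\beta))^{n-1}$. For positive semi-definite rewards, this gives the exact worst-case gap of the program. The same method gives the largest advantage of closed-loop policies over measured and classical ones within a factor $2\sqrt{n-1}$, and the optimal polynomial relations between their worst-case absorption times.

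\subsection{Some Future Research Directions}

The first question is whether the factor $2\sqrt{n-1}$ in \eqref{eq:adv} can be removed. Since \eqref{eq:exact} is an equality, a better upper bound would have to use more about trajectories than feasibility of their occupation operators.

The second concerns the open-loop program of \cite{SSY2}. Our bounds compare it with measured and classical policies, because its feasible set lies inside that of (\textbf{SDP-w}). They do not determine its gap relative to open-loop policies, which cannot measure the state.

\section{Appendix}

\subsection{Optimality of the Exponents in Theorem~\ref{thm:hit}}

Let $H$ be the adjacency matrix of the path on $\sY=\{0,\dots,k-1\}$, and let $U=e^{i\varepsilon H}$ for small $\varepsilon>0$. Take $(d,F)$ as in \eqref{eq:F}. The channel first measures whether the state is the target, and if so leaves it there. Otherwise it measures $\{F,\Id-F\}$ on the action, discards the action, and proceeds as follows.
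\begin{itemize}
\item On outcome $\Id-F$, it resets the state to $0$.
\item On outcome $F$, it applies $U$ with probability $1-\varepsilon$. With probability $\varepsilon$ it instead \emph{inspects} the state: it measures in the basis $\{|x\rangle\}$, moves to the target if the result is $k-1$, and resets to $0$ otherwise.
\end{itemize}

Under the policy $\rho\mapsto\rho\otimes\pr+$, the outcome is always $F$, and the times between inspections are geometric with mean $1/\varepsilon$. Starting from state $0$, the next inspection leads to the target with probability
\[
p_\varepsilon=\sum_{t\geq0}\varepsilon(1-\varepsilon)^t|\langle k-1|U^t|0\rangle|^2\longrightarrow\int_0^\infty e^{-s}|\langle k-1|e^{isH}|0\rangle|^2\,ds\qquad(\varepsilon\downarrow0).
\]
The limit is positive, because $\langle k-1|H^{k-1}|0\rangle=1$. From any initial state, the expected number of inspections is at most $1+1/p_\varepsilon$. By Wald's identity, $T_w=O(\varepsilon^{-1})$.

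All policies in $\Gamma_\bullet$ induce the same Markov chain on $\sX$. Let $\mathcal P$ be its transition operator. If a function $f$ satisfies $\mathcal Pf\leq f+a$ on $\sY$ with $a>0$, then optional stopping gives
\begin{equation}\label{eq:drift}
T_\bullet\geq\frac{f(k)-f(0)}a .
\end{equation}
Since $|U_{yx}|=O(\varepsilon^{|y-x|})$, there is $C\geq1$, depending only on $k$, such that
\begin{equation}\label{eq:hop}
\sum_{y\in\sY}|U_{yx}|^2M^y\leq(1+C\varepsilon^2M)M^x\qquad\text{for }x\in\sY\text{ and }1\leq M\leq\varepsilon^{-2}.
\end{equation}
Put $\eta=1/(C+1)$, and assume that $\varepsilon\leq\eta$.

First let $\bullet=m$, so that $F=\Id$. If $k=1$, then $T_m=1/\varepsilon$. If $k\geq2$, take $M=\eta/\varepsilon$ and $f(x)=M^{\min\{x,k-1\}}$. For $x<k-1$, inequality \eqref{eq:hop} gives
\[
\mathcal Pf(x)\leq(1-\varepsilon)(1+\varepsilon)f(x)+\varepsilon\leq f(x)+\varepsilon .
\]
At $x=k-1$ we have $\mathcal Pf(x)\leq f(x)$, since $f$ is maximal there. By \eqref{eq:drift}, $T_m\geq(M^{k-1}-1)/\varepsilon$. In both cases, $T_m=\Omega(\varepsilon^{-k})$.

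Next let $\bullet=c$, with $d=|\sA|\geq2$. Take $M=\eta/\varepsilon^2$, $f(x)=M^x$ on $\sY$, and $f(k)=\eta M^{k-1}/\varepsilon$. The outcome $F$ has probability $1/d$, and all resets together contribute at most $f(0)=1$ to $\mathcal Pf$. So, for $x\in\sY$,
\[
\mathcal Pf(x)\leq\frac{1+C\eta+\eta}d\,f(x)+1\leq f(x)+1 .
\]
By \eqref{eq:drift}, $T_c\geq\eta^k\varepsilon^{-(2k-1)}-1$. As $T_w=O(\varepsilon^{-1})$ in both examples, neither exponent can be lowered. \qed

\end{document}
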